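# The Cost of Solving Monotone Equations with Outlying Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Krylov method solves the Newton equations quickly when the Jacobian is well conditioned apart from a few singular values. We determine how far this is true of the nonlinear system $F(x)=0$ itself, from an arbitrary starting point and with no modulus of continuity for the Jacobian. Let $F$ be monotone and continuously differentiable on $R^n$, with $F'$ and its inverse uniformly bounded. Suppose that at every point at most $a$ singular values of $F'$ exceed $L$ and at most $b$ lie below $\mu\le L$. We show that
$$(a+1)(b+1)^2\,L/\mu$$
evaluations of $F$ suffice, independently of $n$, up to a factor polylogarithmic in the overall condition number and the accuracy. For $L/\mu\ge16$, small tolerances and large $n$, this is optimal up to logarithmic factors, even among randomized methods that use derivatives of all orders. Both results extend to general profiles of singular values. Only evaluations are counted, not arithmetic.

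## 1. Introduction

We are concerned with the work needed to solve
$$F(x)=0, \tag{1.1}$$
where $F:R^n\to R^n$ has three properties:

1. $F$ is continuously differentiable and *monotone*, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$.
2. $s_j(F'(x))\le\sigma_j$ for all $x$ and $j$.
3. $F'(x)$ is nonsingular and $s_j(F'(x)^{-1})\le\tau_j$ for all $x$ and $j$.

Norms are Euclidean, and $s_j$ is the $j$th largest singular value. The given sequences $\{\sigma_j\}$ and $\{\tau_j\}$ are positive and nonincreasing, with $\sigma_i\tau_j\ge1$ for all $i,j$. Nothing is assumed about how the singular vectors vary with $x$. We write $\kappa=\sigma_1\tau_1$. Given $x_0$, the task is to find $x$ with
$$\|F(x)\|\le\eta\|F(x_0)\|. \tag{1.2}$$

The inexact Newton methods of Dembo, Eisenstat and Steihaug [4] replace (1.1) by a sequence of linear systems, each solved to a prescribed relative residual. The cost of one such solve depends on the whole distribution of singular values. If at most $a$ of them exceed $L$ and at most $b$ lie below $\mu$, then conjugate gradients on the normal equations need
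$$O\big(a+(b+1)(L/\mu)\log(\kappa/\eta)\big) \tag{1.3}$$
steps (cf. Axelsson and Lindskog [1]). However, the theory in [4] carries this efficiency over to (1.1) only in a neighborhood of the solution, whose size depends on the continuity of $F'$.

Global methods for monotone equations have the opposite defect. Restarting the method of Yoon and Ryu [17] attains (1.2) from any $x_0$ in $O(\kappa\log(1/\eta))$ evaluations, but one outlying singular value can make this bound arbitrarily large. This raises the question of how much it costs to solve a nonlinear system all of whose Newton equations are cheap. The answer is governed by
$$Q=\Big(\min_{j\ge1} j\,\sigma_j\Big)\Big(\min_{j\ge1} j^2\tau_j\Big).$$

**THEOREM 1.1.**

(a) *There is a deterministic method, using $\{\sigma_j\}$, $\{\tau_j\}$ and values of $F$ only, which attains (1.2) in $O(Q\log^{11}(\kappa/\eta))$ evaluations. This holds for every $n$, every $F$ with properties 1–3, every $x_0$ and every $0<\eta\le\frac12$.*

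(b) *Assume that $\sigma_i\tau_j\ge16$ for all $i,j$, that $\eta<1/(4\kappa)$, and that $n$ exceeds a fixed polynomial in $\kappa$. Take any method, possibly randomized, which evaluates $F$ and all its derivatives at no more than $cQ/\log^5Q$ points. Then there is a $C^\infty$ mapping with properties 1–3 on which the method fails to attain (1.2), for $x_0=0$, with probability at least $9/10$.*

Here $c>0$ and all implied constants are absolute. In the setting of (1.3), $Q=(a+1)(b+1)^2L/\mu$ as soon as the outliers are allowed to reach $(a+1)L$ and $\mu/(b+1)^2$. Their size therefore still enters only through logarithms. But large outliers now multiply the cost, and small outliers enter quadratically.

The closest earlier results concern minimization. Liu et al. [10] and Doikov, Stich and Jaggi [5] exploit the decay of the large eigenvalues of the Hessian, but for nonquadratic functions their bounds require control of its variation. Gladin [8] gives a cutting-plane method that adapts to low-dimensional structure in the gradients themselves. Jang and Ryu [9] show that higher derivatives do not accelerate the computation of fixed points when the singular values have no prescribed profile.

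We treat large singular values in § 2 and small ones in § 3, which completes the proof of part (a). Part (b) is proved in § 4, using a mapping constructed in the appendix. Some consequences are given in § 5.

## 2. Large singular values

In this section we show that a strongly monotone system can be solved at a cost proportional to the number of large outliers. For a $C^1$ mapping $G$ and $L>0$, let
$$d(G,L)=\sup_x\sum_j\log\max\{1,\,s_j(G'(x))/L\}.$$

The basic tool is the center-of-gravity method (see [13]), with the standard Gaussian measure $\gamma$ in place of volume:

> Set $P_0=R^n$.
> FOR $i=1$ STEP 1 UNTIL $N$ DO
> - Let $x_i$ be the centroid of $\gamma$ restricted to $P_{i-1}$, and obtain a vector $g_i\ne0$.
> - Set $P_i=\{y\in P_{i-1}:\langle g_i,y-x_i\rangle\le0\}$.

**LEMMA 2.1.** *We have $x_i\in\operatorname{span}\{g_1,\dots,g_{i-1}\}$, $\|x_i\|\le\sqrt{2N}$, and $\gamma(P_N)\le\exp(-0.45N)$.*

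*Proof.* The first claim follows from symmetry. By Grünbaum's inequality for log-concave probability measures [11], a half-space containing the centroid has measure at least $\exp(-1)$. Hence
$$\exp(-i)\le\gamma(P_i)\le(1-\exp(-1))^i,$$
which gives the last claim. The half-space $\{y:\langle x_i,y-x_i\rangle\ge0\}$ has Gaussian measure at least $\exp(-i)$ and at most $\exp(-\|x_i\|^2/2)$, which gives the second. Q.E.D.

**LEMMA 2.2.** *Let $G$ be monotone and $C^1$ with $d(G,L)\le d$. Let $\Pi_E$ be the orthogonal projector onto a subspace $E$ of dimension $m$, and let $\Lambda>0$. Then $\Phi(u)=u+\Pi_EG(u)/\Lambda$ is a diffeomorphism of $E$ with a monotone nonexpansive inverse, and*
$$|\det\Phi'|\le(1+L/\Lambda)^m\exp(d).$$

*Proof.* The first assertion holds because $\Phi$ is strongly monotone with constant 1 (see [14, 6.4.4]). Compression to $E$ does not increase singular values, so
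$$s_j(\Phi')\le1+s_j(G')/\Lambda\le(1+L/\Lambda)\max\{1,s_j(G')/L\}.\qquad\text{Q.E.D.}$$

**THEOREM 2.3.** *Let $G$ be monotone and $C^1$ with $d(G,L)\le d$, and let $C_0=4\cdot10^4$. For any center $z$ and radius $\rho$, at most $N=\lceil11(d+5)\rceil$ evaluations of $G$ yield points $x_i$ and convex weights $\theta_i$ such that*
$$\sum_i\theta_i\langle G(x_i),x_i-y\rangle\le C_0L\rho^2\qquad\text{whenever }\|y-z\|\le\rho. \tag{2.1}$$

*Proof.* After translating and dilating the variable, we may take $z=0$ and $\rho=\sqrt N/10$. Run the centroid scheme with $g_i=G(x_i)$. If some $g_i$ vanishes, give that point all the weight. Otherwise, by the minimax theorem, it suffices to exclude a point $y_0$ with $\|y_0\|\le\rho$ and
$$\langle g_i,x_i-y_0\rangle>C_0L\rho^2\quad\text{for all }i. \tag{2.2}$$
We shall use such a point to find a subset of $P_N$ that is too large for Lemma 2.1.

Let $E$ be the span of the $g_i$. It contains the $x_i$, and by projection we may assume that it contains $y_0$. Define $\Phi$ as in Lemma 2.2 with $\Lambda=20L$.

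The variational inequality for $\Pi_EG$ on the ball of radius $R_0=1.5\sqrt N$ in $E$ has a solution $y_1$ [6, § 2.2]. Thus $\Pi_EG(y_1)$ is a nonpositive multiple of a unit vector $e\in E$, and $y_1=R_0e$ unless this multiple is zero. The half-space $K=\{y\in E:\langle e,y\rangle\le R_0\}$ contains all the $x_i$.

For $w\in E$ orthogonal to $e$, let $u(w)$ solve the strongly monotone variational inequality for $\Phi-y_1-w$ on $K$ [6, § 2.3]. Then
$$\Phi(u(w))=y_1+w-\alpha(w)e,$$
where $\alpha(w)\ge0$, and $\alpha(w)=0$ unless $\langle e,u(w)\rangle=R_0$. The mapping $u$ is nonexpansive, $u(0)=y_1$, and $\alpha$ is continuous. For $s\ge0$, define
$$U(w+se)=\Phi^{-1}\big(y_1+w+(s-\alpha(w))e\big).$$
By Lemma 2.2, $\|U-y_1\|\le\|w\|+s$ and $\langle e,U-u(w)\rangle\ge0$. The latter gives $\alpha(w)\langle e,U-x_i\rangle\ge0$. Therefore, by monotonicity,
$$\begin{aligned}\langle g_i,U-x_i\rangle\le\langle G(U),U-x_i\rangle&\le\Lambda\langle y_1+w+se-U,\,U-x_i\rangle\\&\le\tfrac{\Lambda}{4}\|y_1+w+se-x_i\|^2.\end{aligned} \tag{2.3}$$

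Now let $\Omega=\{w+se:\|w\|\le\sqrt{2N},\ 0\le s\le\sqrt N/20\}$, and set
$$T(\omega)=\tfrac{29}{30}y_0+\tfrac1{30}U(30\omega),\qquad\omega\in\Omega.$$
At the argument $30\omega$, the right side of (2.3) is at most $5L\cdot46^2N<29C_0L\rho^2$. Together with (2.2), this shows that $T(\Omega)\subset P_N$.

Moreover $\|T(w+se)\|\le\|w\|+\sqrt N/5$, so
$$\tfrac12\|T(w+se)\|^2\le\tfrac12\|w\|^2+0.303N.$$
The mapping $U$ is a volume-preserving shear followed by $\Phi^{-1}$. Hence $T$ is injective and multiplies volume by at least $\exp(-N/20-d)$. By Markov's inequality, the set $\|w\|\le\sqrt{2N}$ has Gaussian measure at least $\frac12$. Since $P_N$ is a cylinder over $E$,
$$\gamma(P_N)\ge\exp(-0.353N-d)\cdot\frac12\cdot\frac{\sqrt N}{20\sqrt{2\pi}}\ge\exp(-0.353N-d-5).$$
This contradicts Lemma 2.1. Q.E.D.

**COROLLARY 2.4.** *Assume also that $G$ is strongly monotone with constant $\mu\le L$, and let $x^*$ be its zero. Given a point within a known distance $R$ of $x^*$, a point within $R/2$ can be found in $O((d+1)L/\mu)$ evaluations.*

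*Proof.* Choose $\rho$ so that $C_0L\rho^2=\mu R^2/4$, and let $z_1$ be the given point. For $t=1,\dots,\lceil R^2/\rho^2\rceil$, apply Theorem 2.3 with center $z_t$ and set
$$\bar x_t=\sum\theta_ix_i,\qquad v_t=\sum\theta_iG(x_i),\qquad z_{t+1}=z_t-\rho v_t/\|v_t\|.$$
The left side of (2.1) is affine in $y$ with gradient $-v_t$. It is at least $\mu\|\bar x_t-x^*\|^2$ at $x^*$, and at most $\mu R^2/4-\rho\|v_t\|$ at $z_t$. Thus
$$\langle v_t,z_t-x^*\rangle\ge\rho\|v_t\|+\mu\big(\|\bar x_t-x^*\|^2-R^2/4\big).$$
If $v_t=0$, we stop and return $\bar x_t$. Otherwise
$$\|z_{t+1}-x^*\|^2\le\|z_t-x^*\|^2-\rho^2-\frac{2\rho\mu}{\|v_t\|}\big(\|\bar x_t-x^*\|^2-R^2/4\big).$$
Summing gives $\sum_t(\|\bar x_t-x^*\|^2-R^2/4)/\|v_t\|\le0$. The mean of the $\bar x_t$ with weights proportional to $1/\|v_t\|$ is therefore within $R/2$ of $x^*$. Q.E.D.

The weights in (2.1) form an accuracy certificate in the sense of Nemirovski, Onn and Rothblum [12]. Building a method from subproblems on small balls follows Carmon et al. [3]. The point of Theorem 2.3 is that $d$ replaces the dimension, although no fixed subspace need contain the large singular vectors.

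## 3. Small singular values

In this section we handle the small singular values by building a subspace on which the equation needs very little regularization. We allow $F'$ to be singular, and assume only the following.

**(H)** $F$ is monotone and $C^1$, and has a zero $x^*$ with $\|x^*-x_0\|\le R$. At every point $\|F'\|\le L_1$, at most $a$ singular values of $F'$ exceed $L$, and at most $b$ lie below $\mu$. These constants are known, and $0<\mu\le L\le L_1$.

Replacing $F(x)$ by $F(x_0+100Rx)/(100\mu R)$, we normalize so that $x_0=0$, $\mu=1$ and $\|x^*\|\le1/100$.

As in the proximal point method [15], let $X=(I+F)^{-1}$ and $Y(w)=w-X(w)=F(X(w))$. Then $Y$ is $C^1$, $Y(x^*)=0$, and monotonicity of $F$ gives
$$\langle Y(w)-Y(w'),w-w'\rangle\ge\|Y(w)-Y(w')\|^2. \tag{3.1}$$
Values of $X$ and $Y$ can be computed to any accuracy by Corollary 2.4.

Since $Y'(I+F')=F'$, the inequality $\|F'v\|\ge\|v\|$ implies $\|Y'(I+F')v\|\ge\frac12\|(I+F')v\|$. So at most $b$ singular values of $Y'$ lie below $\frac12$. Monotonicity also gives $\|(Y'+\nu I)v\|\ge\max\{\|Y'v\|,\nu\|v\|\}$. Hence, for $0<\nu\le1$,
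$$d\big((Y+\nu I)^{-1},2\big)\le b\log(1/\nu). \tag{3.2}$$

**DEFINITION.** Let $S$ be a subspace and $\Pi$ the orthogonal projector onto $S^\perp$. Let $0<\nu\le1$ and $0<\lambda\le1/16$, and put
$$M=\nu I+\lambda\Pi,\qquad\|x\|_M^2=\langle Mx,x\rangle,\qquad\rho=\sqrt{\lambda\nu},\qquad\xi=10^{-3}.$$
Given $e\in S^\perp$ with $\|e\|\le1$, a *probe in direction $e$* is any $x$ satisfying
$$Y(x)+Mx=\rho e+r,\qquad\|r\|\le\xi\nu. \tag{3.3}$$
Its *length* is $\beta=\|x\|_M/\sqrt\nu$. It is *short* if $\beta\le\frac12$, and *long* otherwise.

By (3.1), every probe satisfies $\langle Mx-\rho e-r,x-x^*\rangle\le0$, and therefore
$$\|x\|_M\le\|\rho e+r\|_{M^{-1}}+\|x^*\|_M. \tag{3.4}$$
In particular, all probes with $\nu=1$ are short.

**LEMMA 3.1.** *Let $s=\dim S$ and $\Theta=(s+2)/(\lambda\nu)$. A probe can be computed from $O((s+1/\lambda)\log^2\Theta)$ values of $Y$. These are needed only to accuracy $\xi\nu^{3/2}/20$, at points of norm $\Theta^{O(1)}$.*

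*Proof.* Let $G(x)=Y(x)+Mx-\rho e$, and let $\hat x$ be its zero. By (3.4), $\|\hat x\|_M\le2$. By (3.1) and $\|M\|\le2$, the quantity $\langle G(x),x-\hat x\rangle$ is at least $\|x-\hat x\|_M^2$ and at least $\|G(x)\|^2/3$. It is therefore at least their geometric mean.

Let $g$ be the computed value of $G(x)$. If $\|g\|\le\xi\nu/2$, then $x$ is a probe. Otherwise $\|g-G(x)\|\le\sqrt\nu\|g\|/10$, and so
$$\langle g,x-\hat x\rangle\ge(0.9/\sqrt3-0.1)\|g\|\,\|x-\hat x\|_M\ge0.4\|g\|\,\|x-\hat x\|_M. \tag{3.5}$$

Suppose that $\|z-\hat x\|_M\le\Delta$. Put
$$t=\frac{\Delta}{10\sqrt{2\log4N}},\qquad T=t\sqrt\lambda\,M^{-1/2}.$$
Run $N$ steps of the centroid scheme in the variable $\omega$, where $x=z+T\omega$. At the point $x_i$, cut with $Tn_i$, where $n_i=g_i/\|g_i\|$ is the normalized computed value of $G(x_i)$.

Assume that some $y=z+T\omega_0$ with $\|y-z\|_M\le\Delta$ has $\langle n_i,x_i-y\rangle>\Delta/5$ for all $i$. Then $\|\omega_0\|^2\le200\lambda^{-1}\log4N$, and $P_N$ contains $\omega_0+\Omega$, where
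$$\Omega=\{\omega:\ \|(I-\Pi)T\omega\|\le\Delta/10,\ \ |\langle n_i,\Pi T\omega\rangle|\le\Delta/10\text{ for all }i\}.$$
The two conditions defining $\Omega$ are independent. The first holds when $\|(I-\Pi)\omega\|\le\sqrt\nu$. Inscribing a cube shows that its probability is at least $(\nu/(9s))^{s/2}$, read as 1 if $s=0$. The second has probability at least $\frac12$, by the Gaussian tail bound. Since $\Omega$ is symmetric,
$$\gamma(P_N)\ge\exp(-\|\omega_0\|^2/2)\,\gamma(\Omega)\ge\tfrac12(4N)^{-100/\lambda}\big(\nu/(9s)\big)^{s/2}.$$
For a suitable $N=O((s+1/\lambda)\log\Theta)$, this contradicts Lemma 2.1.

The minimax theorem now supplies convex weights with $\sum\theta_i\langle n_i,x_i-y\rangle\le\Delta/5$ whenever $\|y-z\|_M\le\Delta$. Taking $y=\hat x$ and using (3.5) gives $\|\sum\theta_ix_i-\hat x\|_M\le\Delta/2$.

Start from $z=0$, $\Delta=2$. Since $G$ is 3-Lipschitz, $O(\log\Theta)$ such halvings produce a probe. The bound on the evaluation points follows from Lemma 2.1. Q.E.D.

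The next lemma limits the number of times that $S$ can be enlarged.

**LEMMA 3.2.** *Let $G$ be a monotone $C^1$ diffeomorphism of $R^n$, and let $k\ge\max\{1,d(G^{-1},2)\}$ be an integer. Suppose that $x_0,\dots,x_k$ and $p_t=G(x_t)$ satisfy*
$$\|p_t\|^2\le h,\qquad\langle p_s,x_s-x_t\rangle\le h\qquad\text{for all }s,t,$$
*where $h>0$. Then some $x_t$, $t\ge1$, lies within $C_1\sqrt{kh}$ of the affine hull of its predecessors. Here $C_1$ is an absolute constant.*

*Proof.* We may assume that the $x_t$ span a $k$-simplex $\Gamma$. Translate them so that their mean is zero. Then $\langle p_t,x_t\rangle\le h$. Let $E$ be the span of all the $x_t$ and $p_t$, of dimension $m\le3k$, and let
$$\Omega=\{q\in E:\|q+\Pi_EG^{-1}(q)\|\le\sqrt h\}.$$
Write $V_m$ for the volume of the unit ball in $R^m$. Lemma 2.2 gives
$$\operatorname{vol}\Omega\ge V_m\,h^{m/2}\,3^{-m}\exp(-k). \tag{3.6}$$

For $q\in\Omega$, put $w=q+\Pi_EG^{-1}(q)$. Monotonicity gives $\langle q-p_t,w-q-x_t\rangle\ge0$, so
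$$\langle q,x_t\rangle\le h+\langle q-p_t,w-q\rangle\le2h-\|q-\tfrac12(w+p_t)\|^2.$$
The left side is nonnegative for some $t$, whence $\|q\|\le3\sqrt h$. The same inequality puts the projection of $q$ onto the span of $\Gamma$ in $2h\Gamma^\circ$, where $\Gamma^\circ$ is the polar simplex.

Let $D$ be the product of the $k$ distances in the statement, so that $\operatorname{vol}\Gamma=D/k!$. A simplex with centroid zero satisfies $\operatorname{vol}\Gamma\cdot\operatorname{vol}\Gamma^\circ=(k+1)^{k+1}/(k!)^2$. Thus $\operatorname{vol}\Gamma^\circ\le6^k/D$, and
$$\operatorname{vol}\Omega\le(12h)^kD^{-1}V_{m-k}(3\sqrt h)^{m-k}.$$
Compare this with (3.6), using $V_{j-1}/V_j\le\sqrt j$ and $m\le3k$. The result is $D\le(C_1\sqrt{kh})^k$. Q.E.D.

**THEOREM 3.3.** *Assume (H), and let $0<\varepsilon\le1$. In the original variables, a point with $\|F(x)\|\le\varepsilon\mu R$ can be found deterministically in*
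$$O\big((a+1)(b+1)^2(L/\mu)\,\mathcal L^{11}\big)$$
*evaluations of $F$, where $\mathcal L=\log\big(3(b+1)L_1/(\mu\varepsilon)\big)$.*

*Proof.* We use the normalized variables. *Level* $j$ refers to $\nu=\nu_j=1.1^{-j}$. Let $J$ be the first index with $\nu_J\le(\varepsilon/200)^2$, and set
$$k=\lceil b\log(1/\nu_J)\rceil+1,\qquad m=\lceil\log_2(1/(\xi\nu_J))\rceil,\qquad\lambda=c_1/k.$$
The absolute constant $c_1\le1/16$ is fixed below.

A *round in direction $e$* consists of probes $x^0,\dots,x^m$ at one level. The later probes are chosen to cancel the value of $Y+\nu I$ at the first. Their directions $e^l$ and weights $\theta_l$ are given by $e^0=e$, $\theta_0=1$, and
$$v^l=\sum_{i\le l}\theta_i(\rho e^i-\lambda\Pi x^i),\qquad\theta_{l+1}=\|v^l\|/\rho,\qquad e^{l+1}=-v^l/\|v^l\|.$$
If $v^l=0$, we take $e^{l+1}=0$. The method is as follows:

> Set $S=\{0\}$.
> REPEAT
> - Set $e=0$ and compute a probe at level $J$ in direction $e$. IF it is short THEN STOP.
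> - FOR $j=J-1$ STEP $-1$ UNTIL a round is completed DO: start a round at level $j$ in direction $e$. If one of its probes is long, abandon the round and replace $e$ by the direction of that probe.
> - Enlarge $S$ by the points of the completed round.

The inner loop ends because all probes at level 0 are short. If the method stops at $x$, then (3.3) gives $\|F(X(x))\|=\|Y(x)\|\le\sqrt{\nu_J}$. Computing $X(x)$ to accuracy $\sqrt{\nu_J}/L_1$ gives a residual of at most $\varepsilon/100$, as required.

We show that at most $k$ rounds are completed at any one level. Fix such a level $\nu$, and let $G=Y+\nu I$.

*Step 1: the values of $G$ in a completed round nearly cancel.* Put $p^l=G(x^l)$ and $\delta_l=\sqrt{\lambda/\nu}\,\|\Pi x^l\|$. The squared length of $x^l$ is $\|x^l\|^2+\delta_l^2\le\frac14$, so $\theta_1\le\frac32$. For $l\ge1$ we have $v^l=-\theta_l\lambda\Pi x^l$, and hence $\theta_{l+1}=\theta_l\delta_l\le\theta_l/2$. Together with (3.3), this gives
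$$\sum_l\theta_l\le4,\qquad\Big\|\sum_l\theta_lp^l\Big\|\le5\xi\nu,\qquad|\langle p^l,x^l\rangle|\le\nu,\qquad\|p^l\|^2\le\nu. \tag{3.7}$$

*Step 2: the first probe has length $\beta\ge\frac13$.* A probe $\tilde x$ with the same direction and subspace was long at $\tilde\nu=\nu/1.1$. Let $\tilde M=\tilde\nu I+\lambda\Pi$. Subtracting the two equations (3.3) and using the monotonicity of $Y$, we obtain
$$\|\tilde x-x^0\|_{\tilde M}\le\sqrt\nu-\sqrt{\tilde\nu}+\frac{(\nu-\tilde\nu)\|x^0\|+\xi(\nu+\tilde\nu)}{\sqrt{\tilde\nu}}.$$
Hence $\frac12<\|\tilde x\|_{\tilde M}/\sqrt{\tilde\nu}\le1.15\beta+0.06$, which proves the claim.

*Step 3: some point of the round has substantial weight and is far from $S$.* Let $\hat x$ be the zero of $G$. Monotonicity of $Y$ gives $\|\hat x\|\le\|x^*\|\le0.01$. By (3.3), $\langle p^l,x^l\rangle\le\nu(\delta_l+\xi/2)$. Strong monotonicity and Step 1 now yield
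$$\|x^0-\hat x\|^2\le\frac1\nu\sum_l\theta_l\langle p^l,x^l-\hat x\rangle\le\delta_0+2\theta_1\delta_1+3\xi.$$
If both $\delta_0$ and $\theta_1\delta_1$ were below $0.01$, we would have $\|x^0\|<0.2$, contrary to Step 2. So for $l=0$ or $l=1$,
$$\theta_l\ge1/50,\qquad\|\Pi x^l\|\ge\sqrt{\nu/\lambda}\,/150. \tag{3.8}$$
Call this $x^l$ the *representative* of the round.

*Step 4: counting the rounds.* Let $y_0,y_1,\dots$ be the successive representatives at this level, and let $q_t=G(y_t)$. Take $s<t$, and let $x^l$ be any point of the round represented by $y_s$. It belongs to $S$ when $y_t$ is computed, so (3.3) gives $|\langle q_t,x^l\rangle|\le\nu$. By monotonicity and (3.7),
$$\langle p^l,y_t\rangle\le\langle p^l,x^l\rangle+\langle q_t,y_t\rangle-\langle q_t,x^l\rangle\le3\nu.$$
The cancellation in (3.7) turns these upper bounds into a lower bound. Indeed $\sum_l\theta_l\langle p^l,y_t\rangle\ge-\nu$, and $y_s$ has weight at least $1/50$, so $\langle q_s,y_t\rangle\ge-650\nu$. Consequently
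$$\langle q_s,y_s-y_t\rangle\le651\nu,\qquad\langle q_t,y_t-y_s\rangle\le2\nu.$$

If there were $k+1$ representatives, then (3.2), (3.8) and Lemma 3.2 would give $\sqrt{\nu/\lambda}/150\le C_1\sqrt{651k\nu}$. We fix $c_1$ small enough that this is false.

*Step 5: the cost.* We have $J,m=O(\mathcal L)$ and $k=O((b+1)\mathcal L)$. At most $kJ$ rounds are completed. Hence $\dim S=O((b+1)\mathcal L^3)$, and there are $O((b+1)\mathcal L^4)$ probes in all. By Lemma 3.1, each probe requires $O((b+1)\mathcal L^5)$ values of $Y$.

To compute $Y(w)$, apply Corollary 2.4 to $x\mapsto F(x)+x-w$. This mapping is strongly monotone with constant 1 and has $d(\cdot,L+1)\le a\mathcal L$. Its zero lies within $\|w\|+1$ of $w$. Thus $O(\mathcal L)$ halvings suffice, for a total of $O((a+1)L\mathcal L^2)$ evaluations. Multiplying the three counts gives the bound. Q.E.D.

*Proof of Theorem 1.1(a).* By Hadamard's theorem [14, 5.3.10], $F$ has a zero within $R=\tau_1\|F(x_0)\|$ of $x_0$. Let $a+1$ and $b+1$ attain the two minima defining $Q$. Apply Theorem 3.3 with
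$$L_1=\sigma_1,\qquad L=\sigma_{a+1},\qquad\mu=1/\tau_{b+1},\qquad\varepsilon=\eta\tau_{b+1}/\tau_1.$$
Since $(b+1)^2\le\tau_1/\tau_{b+1}\le\kappa$, we have $\mathcal L=O(\log(\kappa/\eta))$. Q.E.D.

Treating an adaptively constructed slow subspace separately is the idea behind the recursive projection method of Shroff and Keller [16], whose analysis is local. The use of centroids in Lemma 3.1 is related to their use in learning linear classifiers [7].

## 4. The lower bound

In this section we construct a mapping that reveals only one new coordinate at each evaluation, while its zero has a large last coordinate. The following lemma, proved in the appendix, controls both ends of its spectrum. Let $\Sigma=\{p\in R^N:p\ge0,\ \sum p_i=1\}$ and $\ell=1+\lceil\log_2N\rceil$.

**LEMMA 4.1.** *Let $W$ be symmetric positive semidefinite, with $(Wp)_i$ nondecreasing in $i$ for every $p\in\Sigma$. There is a $C^\infty$ mapping $\pi_W:R^N\to\Sigma$ with the following properties, where $p=\pi_W(y)$.*

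(a) *$\langle y-Wp,\tilde p-p\rangle\le1$ for all $\tilde p\in\Sigma$.*

(b) *There is a diagonal matrix $C$, depending on $y$, whose $j$th smallest diagonal entry is at least $j/(40\ell^2)$, such that $q=\pi_W'(y)z$ satisfies $\langle q,z\rangle\ge\langle(W+C)q,q\rangle$ for every $z$.*

(c) *Let $k\ge1$. On the set where $y_i-y_{i-1}<1/(20N)$ for all $i>k$, the vector $p$ depends only on $y_1,\dots,y_k$, and $p_i=0$ for $i>k$.*

*Proof of Theorem 1.1(b).* Multiplying $F$ by a constant, we may assume that all $\sigma_j$ and $\tau_j$ are at least 4. We may also assume that $Q$ is large. Otherwise, for small $c$, no evaluation is allowed, and $F(x)=x-u$ with a random unit vector $u$ suffices.

Let $N$ be the largest integer with $N\ell^5\le Q/(4\cdot10^6)$. We show that $N-1$ evaluations are not enough. Put
$$A=\frac{\min_j j\sigma_j}{640\ell^2}.$$
Let $e_i$ be the coordinate vectors of $R^N$, and let $B$ be the matrix whose $k$th column is $-(e_1+\dots+e_k)$. With $W=(4/A)B^TB$, define
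$$p(x)=\pi_0(4x),\qquad w(x)=\pi_W\big((4/A)B^Tx\big),$$
$$D(x)=Ap(x)-Bw(x),\qquad F_0(x)=x+D(x).$$

*Step 1: large singular values.* By Lemma 4.1(b), $\|C^{1/2}p'v\|^2\le4\langle p'v,v\rangle$. Thus $p$ is monotone and $\|C^{1/2}p'C^{1/2}\|\le4$. It follows that $s_{2i-1}(p')\le4s_i(C^{-1})$, and so
$$s_j(Ap')\le320A\ell^2/j\le\sigma_j/2. \tag{4.1}$$

*Step 2: small singular values.* Now let $C$ be the matrix belonging to $w$. Put $q=w'v$, $g=v-Bq$ and $Z=(4/A)BC^{-1}B^T$. Lemma 4.1(b) gives $\langle g,Bq\rangle\ge(A/4)\langle Cq,q\rangle$. Hence
$$\langle(I-Bw')v,v\rangle\ge\|g\|^2+\tfrac A4\langle Cq,q\rangle\ge\langle(I+Z)^{-1}v,v\rangle, \tag{4.2}$$
because the last expression is the minimum of the middle one over all decompositions $v=g+Bq$. In particular, $\|I-Bw'\|\le1$.

Let $t=(4/A)\operatorname{tr}C^{-1}\le160\ell^3/A$. Then $s_1(Z)\le Nt$. Divide $\{1,\dots,N\}$ into at most $i$ intervals of length at most $\lceil N/i\rceil$. Every column of $B$ lies within squared distance $N/i$ of the span of their indicator vectors. Hence $\sum_{j>i}s_j(Z)\le Nt/i$, and so $s_{2i}(Z)\le Nt/i^2$. By the choice of $N$,
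$$s_j(Z)\le9Nt/j^2\le\tau_j/4,\qquad\text{and thus}\qquad2(1+s_j(Z))\le\tau_j. \tag{4.3}$$

*Step 3: the zero.* By Steps 1 and 2, $F_0$ is strongly monotone. At its zero $\hat x$ we have $\hat x-Bw=-Ap$. Lemma 4.1(a), applied to $w$ with $\tilde p=e_N$, gives $1+\langle p,Bw\rangle\le\frac14$. Hence $\langle p,\hat x\rangle\le-\frac34$. Applied to $p$, it gives $\hat x_N\le\langle p,\hat x\rangle+\frac14$. Therefore
$$\hat x_N\le-\tfrac12. \tag{4.4}$$
Also $\|D\|\le A+\sqrt N$ everywhere, so $\|\hat x\|\le A+\sqrt N$.

*Step 4: embedding in $R^n$.* Let $U$ have orthonormal columns $u_1,\dots,u_N\in R^n$, and put $R_1=(A+\sqrt N)(1+2\tau_1)$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ which equals 1 on $[0,A+\sqrt N]$, vanishes beyond $R_1$, and satisfies $(A+\sqrt N)|\chi'|\le1/\tau_1$. Define
$$F(x)=x+\chi(\|x\|)\,UD(U^Tx).$$
Then
$$F'=(1-\chi)I+\chi\,(UF_0'U^T+I-UU^T)+E,\qquad\|E\|\le1/\tau_1.$$
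By (4.1) and $\|I-Bw'\|\le1$, we have $s_j(F')\le2+\sigma_j/2\le\sigma_j$. By (4.2) and (4.3),
$$\langle F'v,v\rangle\ge\tfrac12\langle(I+UZU^T)^{-1}v,v\rangle.$$
The right side is at least $\|v\|^2/\tau_j$ on a subspace of codimension $j-1$. Thus $F$ has properties 1–3, it is strongly monotone with constant $1/\tau_1$, and its zero is $U\hat x$. Lemma 4.1(c) gives $p(0)=w(0)=e_1$, so $\|F(0)\|=A+1\le\sigma_1$.

*Step 5: one column per evaluation.* Let $\zeta=\min\{1,A\}/(200N)$. Define $F^{(k)}$ like $F$, but with the columns of $U$ after the $k$th replaced by zero. By Lemma 4.1(c), $F=F^{(k)}$ near any point $x$ such that
$$\|x\|>R_1\qquad\text{or}\qquad|\langle u_i,x\rangle|<\zeta\ \text{ for all }i\ge k. \tag{4.5}$$

Fix the random choices of the method, and choose $U$ uniformly at random. Simulate the method, answering its $k$th request from $F^{(k)}$. Denote the requested points by $z_1,\dots,z_{N-1}$ and the output by $z_N$.

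Then $z_k$ depends only on $u_1,\dots,u_{k-1}$. Given these columns, each $u_i$ with $i\ge k$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, the probability that some $z_k$ violates (4.5) is at most
$$\frac{N^2R_1^2}{\zeta^2(n-N)}.$$
This is below $1/10$ once $n$ exceeds a polynomial in $\kappa$.

When there is no violation, the simulation coincides with the true run. By (4.4) and (4.5), $\|z_N-U\hat x\|\ge\frac14$, and so
$$\|F(z_N)\|\ge\frac1{4\tau_1}\ge\frac{\|F(0)\|}{4\kappa}>\eta\|F(0)\|.$$
Averaging over the random choices of the method gives a single $U$ on which it fails with probability at least $9/10$. Q.E.D.

Revealing one coordinate at a time goes back to Nemirovsky and Yudin [13], and Step 5 is the usual random rotation argument (see [2]). What is new is the pair of bounds (4.1) and (4.3), which hold at every point.

## 5. Applications

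*Newton-type methods.* Theorem 1.1(b) gives the method the whole Jacobian at no extra cost. It therefore covers inexact Newton methods with any forcing sequence and any line search or trust region. Part (a) uses no derivatives. Under the hypotheses of (b), solving the Newton equations, however accurately, can thus reduce the worst-case number of evaluation points by at most a polylogarithmic factor. With $r\ge1$ outliers at each end, allowed to be sufficiently extreme, that number is $r^3L/\mu$ up to logarithms.

*Compact perturbations of the identity.* Let $F=I+K$, where $K$ is monotone and $C^1$, and $s_j(K'(x))\le\omega j^{-\alpha}$ everywhere, with $\omega,\alpha\ge1$. Then $d(F,2)\le\alpha\omega^{1/\alpha}$. By Corollary 2.4, a bound on the error is halved every $O(\alpha\omega^{1/\alpha})$ evaluations, from any starting point and for any $n$. The estimate based on the Lipschitz constant alone is $O(\omega)$.

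*Fixed points.* Let $T$ be nonexpansive and $C^1$, with a fixed point within $R$ of $x_0$. Suppose that at each point at most $b$ singular values of $T'$ exceed $\frac12$. Theorem 3.3, applied to $I-T$, gives $\|x-T(x)\|\le\varepsilon R$ in $O((b+1)^2\log^{11}((b+2)/\varepsilon))$ evaluations. The fixed point need not be isolated.

*Saddle points.* For a $C^2$ convex-concave function $f(u,v)$, the mapping $(\nabla_uf,-\nabla_vf)$ is monotone. The singular values of its Jacobian are the moduli of the eigenvalues of $\nabla^2f$, so the upper bounds can be read directly in terms of these.

These results concern the number of evaluations. The centroids are integrals in spaces whose dimension is bounded independently of $n$, but we have not analyzed the arithmetic cost of approximating them. The constants are large, and the logarithmic gap between the two parts of Theorem 1.1 remains open.

## Appendix: Proof of Lemma 4.1

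Choose a smooth function $g$ with $0\le g'\le1$, with $g=0$ on $(-\infty,-1/N]$, and with $g'=1$ on $[0,\infty)$. Then $u_+\le g(u)\le u_++1/N$. Write $P_i=\sum_{l>i}p_l$. For each power of two $r$ with $1\le r\le N$, define
$$u_i^r=P_i+\frac1N-rp_i,\qquad a_i^r=\frac{P_i+2/N-g(u_i^r)}{r},\qquad H_i^r(p)=-g(u_i^r)+\sum_{l<i}a_l^r.$$

On $\Sigma$ we have $0\le a_i^r\le p_i+1/N$, so $-3\le H_i^r\le2$. If $i\ge2$ is the last index with $p_i>0$, then $g(u_i^r)\le2/N$, and hence $H_i^r-H_{i-1}^r\ge-2/N$.

With $V_i=\sum_{l>i}v_l$ and $g_i'=g'(u_i^r)$, differentiation gives
$$\begin{aligned}\langle(H^r)'v,v\rangle&=\sum_i\Big[-g_i'\,(V_i-rv_i)\Big(v_i+\frac{V_i}r\Big)+\frac{V_i^2}r\Big]\\&=\sum_i\Big[rg_i'v_i^2+(1-g_i')\frac{V_i^2}r\Big].\end{aligned} \tag{A.1}$$
If $g_i'<1$, then $u_i^r<0$, which means that
$$P_{i-1}+1/N>(1+1/r)(P_i+1/N).$$
Since $P_i$ decreases from $P_0=1$ to $P_N=0$, this happens for fewer than $r\ell$ indices.

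There are at most $\ell$ values of $r$. Put
$$\Psi_i(p)=\frac1{20\ell}\Big[\sum_{l\le i}p_l+\sum_rH_i^r(p)+\frac{4\ell i}N\Big],\qquad\epsilon=\frac1{20N}.$$
On $\Sigma$ this mapping has three properties.

- (i) Any two components of $\Psi(p)$ differ by at most $\frac12$.
- (ii) If $i\ge2$ is the last index with $p_i>0$, then $\Psi_i-\Psi_{i-1}\ge2\epsilon$.
- (iii) $\langle\Psi'v,v\rangle\ge\langle Cv,v\rangle$, where $C$ is diagonal with $20\ell\,C_{ii}=\frac12+\sum_rrg'(u_i^r)$.

Property (iii) follows from (A.1) and $\sum_{l\le i}v_lv_i\ge\frac12\|v\|^2$, the sum being over both indices. The $j$th smallest of the numbers $20\ell\,C_{ii}$ is at least $j/(2\ell)$. This is clear for $j<\ell$. For $j\ge\ell$, take the largest $r\le j/\ell$ and use the count above. So $C$ has the bound required in part (b).

Choose a smooth $\varphi$ with $\varphi=0$ on $(-\infty,0]$, $\varphi'>0$ on $(0,\infty)$ and $\varphi(1)=1$. Let $\psi$ be its inverse on $[0,1]$. Both act componentwise on vectors. Define $\pi_W(y)$ as the unique solution $p\in\Sigma$ of the strongly monotone variational inequality
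$$\langle\Psi(p)+\epsilon\psi(p)+Wp-y,\ \tilde p-p\rangle\ge0\qquad\text{for all }\tilde p\in\Sigma. \tag{A.2}$$
Part (a) follows from (i) and $0\le\psi\le1$.

For part (c), suppose that the last index $i$ with $p_i>0$ exceeds $k$. Moving mass from $i$ to $i-1$ in (A.2), and using (ii) and the assumption on $W$, gives $y_i-y_{i-1}\ge\epsilon$. This is a contradiction. Hence $p$ solves (A.2) on the face spanned by $e_1,\dots,e_k$. That problem has a unique solution and involves only $y_1,\dots,y_k$.

It remains to prove smoothness and part (b). The multiplier conditions for (A.2) are equivalent to $p=\varphi(t)$, where $(t,\theta)\in R^N\times R$ solves
$$\Psi(\varphi(t))+W\varphi(t)+\epsilon t+\theta\mathbf 1=y,\qquad\sum_i\varphi(t_i)=1.$$
Let $(\dot t,\dot\theta)$ solve the linearized system with $\dot y=z$, and put $q_i=\varphi'(t_i)\dot t_i$. Then $\sum q_i=0$, and by (iii),
$$\langle q,z\rangle=\langle(\Psi'+W)q,q\rangle+\epsilon\sum_i\varphi'(t_i)\dot t_i^2\ge\langle(C+W)q,q\rangle.$$
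If $z=0$, then $q=0$ and $\epsilon\dot t=-\dot\theta\mathbf 1$. Since some $\varphi'(t_i)$ is positive, $\dot\theta=0$ and $\dot t=0$. The linearized system is therefore nonsingular. By the implicit function theorem $\pi_W$ is smooth, and the last display is part (b). Q.E.D.
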